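\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ln}[1]{\|#1\|_{\cL_\infty}}
\DeclareMathOperator{\Real}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Nearly Sharp Limits on the Order of Convergence of
Deterministic Interpolatory Methods for $\cL_\infty$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how fast the $\cL_\infty$-norm of a $p\times m$ transfer function can
be approximated from tangential interpolation data. We allow every
deterministic method that uses, per iteration, one interpolation point and
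$\ell\le q:=\min\{m,p\}$ directions on each side. On a small ball of
complex analytic functions with a single nondegenerate peak, the best order of
convergence is shown to be
\[
 1+\frac{\log\nu-\log\log\nu+O(1)}{\nu},\qquad \nu=q/\ell\to\infty .
\]
As $\eps\to0$, the subspace dimension needed for accuracy $\eps$ is
$q\log\log(1/\eps)/\log(2q/\ell)$ up to absolute constants. In particular,
full blocks, as in the greedy method of Aliyev, Benner, Mengi, Schwerdtner and
Voigt, lose a factor of order $\log q$ in this model. The main step is the
construction of a hard function for an arbitrary method. We also analyze the
one-vector variant of the greedy method, whose rate was left open. If it
converges to a simple nondegenerate peak and its singular vectors, and the
reduced functions stay bounded in $C^3$ near the peak, then it converges
superlinearly. Under the same assumptions, a change of the left direction
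gives the order displayed above for $\ell=1$.
\end{abstract}

\section{Introduction}
Our subject is the cost of approximating
\[
 \Ln{H}=\sup_{\omega\in\R}\sigma(H(\ri\omega)),
\]
where $H$ is analytic with values in $\C^{p\times m}$. We write
$\sigma=\sigma_1\ge\sigma_2\ge\dots$ for singular values, $\|\cdot\|$ for the
Euclidean and spectral norms, and $q:=\min\{m,p\}$. The main example is the
transfer function
\begin{equation}\label{eq:desc}
 H(s)=C(sE-A)^{-1}B
\end{equation}
of a descriptor system of large order. An iteration of an interpolatory
subspace method selects a node $\mu$, factorizes $\mu E-A$, and enlarges two
projection spaces by $\ell$ \emph{snapshots} each,
\begin{equation}\label{eq:snap}
 x=(\mu E-A)^{-1}Bb,\qquad y=(\mu E-A)^{-*}C^*c .
\end{equation}
After $r$ iterations it has used $r$ factorizations and subspaces of dimension
at most $r\ell$.

\subsection{Motivation}
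The greedy method of Aliyev, Benner, Mengi, Schwerdtner and Voigt \cite{ABMSV}
takes $\ell=q$ and places the node at the peak of the current reduced function.
Assuming convergence and uniform bounds on the reduced functions,
\cite[Theorem~3.3]{ABMSV} gives an error recursion of order $(1+\sqrt5)/2$.
This is the gain for $q$ new basis vectors. For large $q$, the authors
therefore also propose to add one vector per side, along the dominant singular
vectors of the reduced function. They observe that their convergence argument
then no longer applies, and leave the analysis open \cite[Section~4.1]{ABMSV}.

This raises a question about all such methods. If nodes and directions may be
chosen in any way, what is the best order for a given block size $\ell$? In
particular, can small blocks make better use of each basis vector than full
blocks?

\subsection{Literature}
Superlinear convergence of subspace methods for eigenvalue optimization is
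proved in \cite{KMMM}. Kressner, Lu and Vandereycken \cite{KLV} obtain the
order $1+\sqrt2$ for the Crawford number and related univariate problems, and
the nonsmooth case is treated in \cite{KM}. The approach of \cite{ABMSV} has
been carried over to $\mathcal H_\infty$-norm minimization \cite{ABMV} and
nonlinear eigenvalue problems \cite{AMV}. These works give guarantees for
particular algorithms. We know of no earlier limit on the order that reflects
the numbers of inputs, outputs and directions.

The closest lower bound is that of Brent, Winograd and Wolfe \cite{BWW}, who
show that scalar root-finding with $d$ derivatives has order at most $d+2$. We
use their principle of repeatedly perturbing the function without changing
earlier evaluations. In place of scalar factors we need the elementary matrix
factors of tangential interpolation theory \cite{BGR}. Lower bounds for
matrix-vector products, such as \cite{SER,CEMMU}, concern a constant matrix.
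Such a matrix is determined by $q$ products, so these bounds do not limit the
order in our problem.

Orders of the form $1+(1+o(1))(\log d)/d$ are familiar from methods for $d$
nonlinear equations \cite{Brent}. The number $\tau_d$ below is the classical
order of the sequential secant method for iterates in general position
\cite[Chapter~11]{OR}. To avoid a general position assumption, we use a
determinant argument in the spirit of \cite{DPW}.

\subsection{Contributions and Outline}
Section~\ref{sec:approach} defines the methods, which are deterministic and see
only interpolation data, and the class of functions. For the best order
$\rho_*$ in this setting, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:main}
 (1-o(1))\frac{\nu}{\log\nu}\ \le\ \rho_*^{\,\nu}\ \le\
 (32+o(1))\frac{\nu}{\log\nu},\qquad \nu=q/\ell\to\infty .
\end{equation}
Here $\rho_*^{\,\nu}$ is the order per $q$ basis vectors. For full blocks it is
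at most $2+\sqrt3$, whereas for single vectors it grows like $q/\log q$.

The hard functions are constructed in Section~\ref{sec:lower}.
Section~\ref{sec:upper} proves the left inequality in \eqref{eq:main}, by a
method that uses interpolants from the function class. It then treats the
one-vector variant of \cite{ABMSV}, under convergence and boundedness
assumptions analogous to those made there.

\section{Our Approach}\label{sec:approach}
The map $\zeta(s):=s/(s+2)$ sends $\Omega:=\{s\mid\Real s>-1\}$ onto the unit
disk. Let $\|\cdot\|_\Omega$ be the supremum norm on $\Omega$, and put
\[
 H_\star(s):=\frac{2}{s+2}\,e_1e_1^T,\qquad
 \cK:=\{H:\Omega\to\C^{p\times m}\text{ analytic}\mid
 \|H-H_\star\|_\Omega\le\delta\}.
\]

We first fix the singular vectors. If $\|M-e_1e_1^T\|\le1/4$, then
$\sigma(M)\ge3/4$ and all other singular values are at most $1/4$. Dominant
unit singular vectors with $Mv=\sigma w$ satisfy $|e_1^Tv|\ge1/2$ and
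$|\sigma e_1^Tw-e_1^Tv|\le1/4$, hence $|e_1^Tv+e_1^Tw|\ge1/2$. We normalize
them by $e_1^Tv+e_1^Tw>0$. They are obtained from the Riesz projector of
$\left[\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right]$ for the circle
$|z-1|=1/2$. Thus $\sigma,v,w$ are smooth functions of $M$ on this ball, and
their derivatives of each order are bounded independently of $m,p$.

\begin{lemma}\label{lem:class}
There is an absolute constant $\delta_0\in(0,1/20]$ such that the following
hold for $\delta\le\delta_0$, $H\in\cK$ and $\cI:=[-1/10,1/10]$:
\begin{enumerate}
\item[\bf(i)] On $\cI$ we have $\|H(\ri\omega)-e_1e_1^T\|\le1/10$ and
$\frac{d^2}{d\omega^2}\sigma(H(\ri\omega))\le-1/8$;
\item[\bf(ii)] $\Ln H$ is attained at a unique frequency $\omega(H)$. It lies in
$[-1/20,1/20]$ and is the only stationary point of $\sigma(H(\ri\cdot))$ in $\cI$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\cI$ we have $\|H_\star(\ri\omega)-e_1e_1^T\|\le1/20$, and
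$\sigma(H_\star(\ri\omega))=(1+\omega^2/4)^{-1/2}$ has second derivative below
$-1/5$. By Cauchy's estimates, the $j$th derivative of $H-H_\star$ has norm at
most $j!\,\delta$ on $\ri\R$. This gives (i). For small $\delta$, the values at
$|\omega|>1/20$ are below the value at $0$, so (ii) follows from (i).
\end{proof}

From now on $\delta\in(0,\delta_0]$ is fixed. A \emph{method of block size
$\ell$}, where $1\le\ell\le q$, proceeds as follows. In iteration $r$ it chooses
a node $\mu_r\in\Omega$ and performs two half-steps, in either order. In the
right half-step it chooses $\ell$ directions $b\in\C^m$, and in the left
half-step $\ell$ directions $c\in\C^p$. After each half-step it knows
\begin{equation}\label{eq:data}
 H(\mu)b,\qquad c^*H(\mu),\qquad c^*H'(\mu)b
\end{equation}
for every node $\mu$ and all directions $b,c$ used so far at that node. At the
end of the iteration it returns real estimates $\widehat\omega_r$ and
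$\widehat\sigma_r$. All choices are arbitrary deterministic functions of the
known data. The two \emph{errors} are
\[
 |\widehat\omega_r-\omega(H)|\qquad\text{and}\qquad
 \big|\widehat\sigma_r-\Ln H\big| .
\]

For a descriptor system, the data \eqref{eq:data} determine the projected
matrices \cite{MA}. Indeed, let $x$ and $y$ be the snapshots \eqref{eq:snap} for
$(\mu,b)$ and $(\mu',c)$, and let $H[\mu',\mu]$ be the divided difference. Then
\[
 Cx=H(\mu)b,\quad y^*B=c^*H(\mu'),\quad y^*Ex=-c^*H[\mu',\mu]b,
\]
and $y^*Ax=\mu y^*Ex-y^*Bb$. With a fixed start and finite nodes, Algorithm~1
of \cite{ABMSV} thus has block size $q$, and its one-vector variant has block
size $1$; see also Remark~\ref{rem:finite}.

A method has \emph{order} $\rho$ if for every $H\in\cK$ there is $\gamma>0$ such
that both errors are at most $\exp(-\gamma\rho^r)$ for all large $r$. Let
$\rho_*$ be the supremum of the orders of all methods of block size $\ell$.
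Define $\tau_d>1$ for $d\ge1$, and $\kappa_d>1$ for $d\ge2$, by
\[
 (\tau_d-1)\tau_d^{\,d}=1,\qquad (\kappa_d-1)(\kappa_d^{\,d}-1)=32\kappa_d^2 .
\]
The second root is unique because $(1-1/\kappa)(\kappa^{d-1}-1/\kappa)$
increases from $0$ to $\infty$ on $(1,\infty)$.

\begin{theorem}[Best order]\label{thm:main}
Let $1\le\ell\le q$ and $\nu=q/\ell$. Then:
\begin{enumerate}
\item[\bf(i)] $\tau_{\lceil\nu\rceil}\le\rho_*\le2+\sqrt3$;
\item[\bf(ii)] If $q\ge2\ell+3$, then $\rho_*\le\kappa_{\lfloor(q-3)/\ell\rfloor}$;
\item[\bf(iii)] The bounds \eqref{eq:main} hold uniformly in $m,p,\ell$. For all
$\nu\ge1$, the ratio of $\log\rho_*$ to $\log(2\nu)/\nu$ lies between two
positive absolute constants.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Theorems~\ref{thm:lower}, \ref{thm:full} and
\ref{thm:attain}. To deduce (iii), note that $\tau_d,\kappa_d\to1$ and
$\kappa_d^{\,d}\to\infty$. Hence $x=d\log\tau_d$ and $x=d\log\kappa_d$ satisfy
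$xe^x\sim Kd$ with $K=1$ and $K=32$, respectively, so $e^x\sim Kd/\log d$. Both
indices in the theorem differ from $\nu$ by at most $4$, which gives
\eqref{eq:main}. For bounded $\nu$ the last claim follows from (i).

A method of order $\rho$ reaches accuracy $\eps$ with
$(\ell/\log\rho+o(1))\log\log(1/\eps)$ directions per side as $\eps\to0$. By
(iii), the best coefficient is $q/\log(2q/\ell)$ up to absolute constants.

\section{Limits on the Rate of Convergence}\label{sec:lower}
We record the queries in two matrix polynomials $L$ and $R$, so that
perturbations $LGR$ are invisible to the method. As long as $L$ and $R$ do not
annihilate the dominant singular vectors, such perturbations can move the peak.
A new query may annihilate them. We then turn the singular vectors toward
directions in which $R$ or $L$ is still large. Such directions exist because a
small factor needs about $q/\ell$ iterations to affect all singular values.

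Constants in $O(\cdot)$ are absolute in this section unless stated otherwise.
Functions of $s$ are viewed as functions of $\omega$ through $s=\ri\omega$, and
a dot denotes $d/d\omega$. At a given point $\omega'\in\cI$ we use the
submultiplicative seminorm
\[
 |X|:=\|X(\omega')\|+\|\dot X(\omega')\| ,
\]
and write $X\equiv Y$ if $|X-Y|=0$. Every $Y$ satisfies $Y\equiv G$ for
\begin{equation}\label{eq:lift}
 G(s):=Y(\omega')+\frac{\zeta(s)-\zeta(\ri\omega')}{\ri\zeta'(\ri\omega')}\,
 \dot Y(\omega'),\qquad \|G\|_\Omega=O(|Y|).
\end{equation}

\subsection{Moving the Peak}
We need perturbation formulas whose remainders vanish with the residuals.

\begin{lemma}\label{lem:pert}
Let $H\in\cK$, $\omega'\in\cI$, and let $\Delta$ be smooth with $|\Delta|\le1/10$.
Let $(\sigma,v,w)$ and $(\sigma_+,v_+,w_+)$ be the dominant singular triples of
$H$ and $H+\Delta$ near $\omega'$. Put $\xi:=|\Delta v|+|\Delta^*w|$ and
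$S:=\sigma(\sigma^2I-H^*H+\sigma^2vv^*)^{-1}$. Then $S\succeq I/2$, $|S|=O(1)$,
and, with remainders measured in $|\cdot|$:
\begin{enumerate}
\item[\bf(i)] $\sigma_+=\sigma+\Real(w^*\Delta v)+O(\xi^2)$,
$\ v_+=v+O(\xi)$, $\ w_+=w+O(\xi)$;
\item[\bf(ii)] $v_+=(v^*v_+)v+S\Delta^*w+O(|\Delta v|+|\Delta|\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix inverted in $S$ has its eigenvalues in $[1/2,\sigma^2]$, and
$\sigma\le2$. This gives the claims on $S$.

\textbf{(i)} Put $\Delta_\perp:=(I-ww^*)\Delta(I-vv^*)$, so that
$|\Delta-\Delta_\perp|=O(\xi)$. Near $\omega'$, both $H+\Delta_\perp$ and
$H+\Delta$ are within $1/4$ of $e_1e_1^T$, and the dominant triple of
$H+\Delta_\perp$ is $(\sigma,v,w)$. Apply Taylor's formula with integral
remainder at $H+\Delta_\perp$ in the direction $\Delta-\Delta_\perp$, and
differentiate it once in $\omega$.

\textbf{(ii)} From $(H+\Delta)^*(H+\Delta)v_+=\sigma_+^2v_+$, part (i) and
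$\xi=O(|\Delta|)$ we get
\begin{align*}
 (\sigma^2I-H^*H)v_+&=(\sigma^2-\sigma_+^2)v_++H^*\Delta v_++\sigma_+\Delta^*w_+\\
 &=\sigma\Delta^*w+O(|\Delta v|+|\Delta|\xi).
\end{align*}
The left-hand side equals $\sigma S^{-1}(v_+-(v^*v_+)v)$.
\end{proof}

A square matrix polynomial in $\zeta$ is \emph{contractive} if its norm on
$\Omega$ is at most $1$. Its $j$th derivative then has norm at most $j!$ on
$\ri\R$. For a vector function $\psi$, let
$\chi(\psi):=\sigma_2([\psi,\ \dot\psi])$. Given $H\in\cK$ and contractive $L,R$
of sizes $p,m$, we say that $(H,L,R)$ has \emph{margin} $a\in(0,1]$ if
\[
 \chi(Rv)\ge a\quad\text{and}\quad\chi(L^*w)\ge a\qquad\text{at }\omega(H).
\]

\begin{lemma}\label{lem:step}
There is an absolute constant $c_0\in(0,1/20]$ with the following property. Let
$q\ge4$, $\eta>0$ and $\|H-H_\star\|_\Omega+\eta\le\delta$. Suppose that
$(H,L,R)$ has margin $a$, that $R_+=\Theta R$ with $\Theta$ contractive, and that
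$\beta:=\sigma_4(R_+(\ri\omega(H)))>0$. Put
\[
 a_+:=c_0\,\eta\,\beta^8a .
\]
Let $\omega',\sigma'\in\R$ be within $a_+^2$ of $\omega(H)$ and $\Ln H$,
respectively. Then there is a polynomial $G$ in $\zeta$ with
$\|G\|_\Omega\le\eta$ such that $H_+:=H+LGR$ satisfies
\[
 \omega(H_+)=\omega',\qquad \Ln{H_+}=\sigma',\qquad
 (H_+,L,R_+)\text{ has margin }a_+ .
\]
\end{lemma}
\begin{proof}
We work at $\omega'$ and put $t:=4c_0\eta\beta^8$, so that $a_+=at/4$. The
implied constants do not depend on $c_0$, which is taken sufficiently small.

\emph{Part 1: A family of perturbations.} Since
$|\omega'-\omega(H)|\le c_0\min\{a,\beta\}$, Lipschitz continuity gives
$\chi(Rv),\chi(L^*w)\ge a/2$ and $\sigma_4(R_+)\ge\beta/2$ at $\omega'$. Hence
there are constant vectors $x,y$ of norm at most $1$ with
\[
 x^*Rv\equiv a/2,\qquad y^*L^*w\equiv a/2 .
\]
In the span of four leading left singular vectors of $R_+(\ri\omega')$, choose
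two orthonormal vectors orthogonal to the value and the derivative of $R_+v$.
They form a matrix $X\in\C^{m\times2}$ with $X^*R_+v\equiv0$. The $2\times2$
function $T:=X^*R_+SR_+^*X$ satisfies $T(\omega')\succeq\beta^2I/8$ and
$|T|=O(1)$. Thus $|T^{-1}|=O(\beta^{-4})$, and
\[
 g(\omega):=t\,XT(\omega)^{-1}\begin{bmatrix}1\\ \omega-\omega'\end{bmatrix}
\]
satisfies $|g|=O(t\beta^{-4})$ and $g^*R_+v\equiv0$.

Let $\theta$ be a real affine function of $\omega$ with $|\theta|\le t$. Define
$G\equiv y(g^*\Theta+\theta x^*)$ by \eqref{eq:lift}, and put $\Delta:=LGR$. Both
$\|G\|_\Omega$ and $|\Delta|$ are $O(t\beta^{-4})=O(c_0\eta)$. In particular
$\|G\|_\Omega\le\eta$, so $H_+\in\cK$. Moreover,
\[
 \Delta v\equiv\frac a2\,\theta Ly,\qquad
 \Delta^*w\equiv\frac a2\,(R_+^*g+\theta R^*x),\qquad
 w^*\Delta v\equiv\frac{a^2}{4}\,\theta .
\]
Hence $\xi=O(at\beta^{-4})$ in Lemma~\ref{lem:pert}. As
$(t\beta^{-4})^2\le4c_0t$, we obtain
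\begin{equation}\label{eq:rem}
 \xi=O(c_0a),\qquad \xi^2=O(c_0a^2t),\qquad |\Delta|\xi=O(c_0at).
\end{equation}

\emph{Part 2: The new peak.} Regard $\sigma'$ as a constant function. Since
$\dot\sigma$ vanishes at $\omega(H)$, we have
$|\sigma-\sigma'|=O(a_+^2)=O(c_0a^2t)$. Lemma~\ref{lem:pert}(i) and
\eqref{eq:rem} yield
\[
 \big|\theta-4a^{-2}(\sigma_+-\sigma')\big|=O(c_0t).
\]
Send $\theta$ to the linear Taylor polynomial of
$\theta-4a^{-2}(\sigma_+-\sigma')$ at $\omega'$. This is a continuous self-map
of the two-dimensional ball $|\theta|\le t$. By Brouwer's theorem it has a fixed
point, for which $\sigma_+\equiv\sigma'$ and $|\theta|=O(c_0t)$.
Lemma~\ref{lem:class}(ii) now gives $\omega(H_+)=\omega'$ and $\Ln{H_+}=\sigma'$.

\emph{Part 3: The new margin.} For this $\theta$ we have $|\Delta v|=O(c_0at)$.
Multiplying Lemma~\ref{lem:pert}(ii) by $X^*R_+$ gives
\[
 X^*R_+v_+=\frac{at}{2}\begin{bmatrix}1\\ \omega-\omega'\end{bmatrix}+O(c_0at).
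\]
Therefore $\chi(R_+v_+)\ge\chi(X^*R_+v_+)\ge at/4=a_+$. Finally,
$\chi(L^*w_+)\ge a/2-O(\xi)\ge a/4\ge a_+$.
\end{proof}

Transposition replaces $(v,w)$ by $(\overline w,\overline v)$. Applied to
$(H^T,R^T,L^T)$, the lemma therefore gives the same statement for
$L_+=L\Theta$, with $R$ unchanged.

\subsection{Construction of a Hard Function}

\begin{theorem}[Lower bound for the errors]\label{thm:lower}
Let $d:=\lfloor(q-3)/\ell\rfloor\ge2$. For every method of block size $\ell$
there is $H\in\cK$ with the following properties:
\begin{enumerate}
\item[\bf(i)] For each $\rho>\kappa_d$, both errors are at least
$\exp(-K\rho^r)$ for all $r\ge1$, where $K$ depends only on $\rho,d,\delta$;
\item[\bf(ii)] If $r\ge1$ and $(r+1)\ell\le q-4$, both errors are at least
$(\delta/r)^{K_0r}$, where $K_0$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
We first construct $H$, and then estimate how fast the margins decay.

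\emph{Part 1: The construction.} Start with $L_0=I$, $R_0=I$ and
\[
 H_0:=(1-\zeta)\big(e_1+\tfrac{\delta}{12}\zeta e_2\big)
               \big(e_1+\tfrac{\delta}{12}\zeta e_2\big)^T .
\]
Then $\|H_0-H_\star\|_\Omega\le\delta/2$. The function $\sigma(H_0(\ri\cdot))$ is
even, so $\omega_0:=\omega(H_0)=0$. There $v=w=e_1$, while $\dot v,\dot w$ are
bounded and have second entries of modulus $\delta/24$. Hence $(H_0,I,I)$ has a
margin $a_0$ equal to an absolute constant times $\delta$.

Number the half-steps by $k$, so that iteration $r$ consists of $k=2r-1,2r$.
Suppose that $(H_{k-1},L_{k-1},R_{k-1})$ has margin $a_{k-1}$ and peak frequency
$\omega_{k-1}$. If half-step $k$ is a right one with node $\mu$, choose an
orthogonal projector $P$ of rank $\ell$ whose range contains $R_{k-1}(\mu)b$ for
all new directions $b$. Put
\[
 \Theta:=I-P+\tfrac12\big(\zeta-\zeta(\mu)\big)P,\qquad
 R_k:=\Theta R_{k-1},\qquad L_k:=L_{k-1},
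\]
and $\beta_k:=\sigma_4(R_k(\ri\omega_{k-1}))$. Then $\Theta$ is contractive and
$R_k(\mu)b=0$. For a left half-step, let the range of $P$ contain the vectors
$L_{k-1}(\mu)^*c$, and put $L_k:=L_{k-1}\Theta$, $R_k:=R_{k-1}$ and
$\beta_k:=\sigma_4(L_k(\ri\omega_{k-1}))$. In both cases set
\begin{equation}\label{eq:ak}
 \eta_k:=\frac{\delta}{4k^2},\qquad a_k:=c_0\eta_k\beta_k^8a_{k-1}.
\end{equation}

Among the three points $\omega_{k-1}$ and $\omega_{k-1}\pm a_k^2$ there is one,
$\omega_k$, at distance at least $a_k^2/2$ from both $-\ri\mu$ and the latest
frequency estimate. Likewise, choose a value within $a_k^2$ of $\Ln{H_{k-1}}$ at
distance at least $a_k^2/2$ from the latest norm estimate. Since
$\sum_k\eta_k<\delta/2$, Lemma~\ref{lem:step} provides
\[
 H_k=H_{k-1}+L_{k-1}G_kR_{k-1}
\]
with this peak frequency and norm, such that $(H_k,L_k,R_k)$ has margin $a_k$.
We answer half-step $k$ with the data of $H_k$.

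As $\sum_{j>k}a_j^2\le a_k^2/4$, all later peaks keep a distance of at least
$a_k^2/4$ from the points avoided in half-step $k$. This also shows, inductively,
that $\beta_k>0$. Indeed, $R_{k-1}(\ri\omega_{k-1})$ is invertible because
$\ri\omega_{k-1}$ is not the node of an earlier half-step. Since $\Theta-I$ has
rank at most $\ell$, we have
\begin{equation}\label{eq:interlace}
 \sigma_j(\Theta R_{k-1})\ge\sigma_{j+\ell}(R_{k-1}),
\end{equation}
and $4+\ell\le q$. The same applies to $L_k$.

The $H_k$ converge uniformly on $\Omega$ to some $H\in\cK$, and
$\omega_k\to\omega_*:=\omega(H)$ by uniqueness of the peak. If $(\mu,b)$ and
$(\mu,c)$ are used within the first $k$ half-steps, then $R_j(\mu)b=0$ and
$c^*L_j(\mu)=0$ for all $j\ge k$. The later corrections thus change neither
$H(\mu)b$ nor $c^*H(\mu)$ nor, by the product rule, $c^*H'(\mu)b$. We have
therefore described the run of the method on $H$. Both errors after iteration
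$r$ are at least
\begin{equation}\label{eq:err}
 a_{2r+1}^2/4\ \ge\ a_{2r+2}^2/4 .
\end{equation}
If $(r+1)\ell\le q-4$, then \eqref{eq:interlace} gives $\beta_k=1$ for
$k\le2r+2$, and (ii) follows from \eqref{eq:ak} and \eqref{eq:err}.

\emph{Part 2: Recurrences.} Put $\alpha_r:=-\log a_{2r}$ and
\[
 \lambda_j(r):=-\log\sigma_j(R_{2r}(\ri\omega_*))\ge0 ,
\]
and define $\widetilde\lambda_j(r)$ in the same way from $L_{2r}$. Since
$|\omega_*-\omega_{k-1}|\le2a_k^2\le\beta_k$, the singular value defining
$\beta_k$ is at most $2\beta_k$ at $\omega_*$. So \eqref{eq:ak} implies
\begin{equation}\label{eq:alpha}
 \alpha_r-\alpha_{r-1}\le8\lambda_4(r)+8\widetilde\lambda_4(r)+O(\log(2r/\delta)).
\end{equation}
For $\omega\in\cI$, $\mu\in\Omega$ and $D:=|\ri\omega-\mu|$, we have
\begin{equation}\label{eq:zeta}
 |\zeta(\ri\omega)-\zeta(\mu)|=\frac{2D}{|\ri\omega+2|\,|\mu+2|}
 \ge\frac{2D}{3(3+D)}\ge\frac{\min\{D,1\}}{6}.
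\end{equation}
Each factor $\Theta$ of iteration $i$ thus satisfies
$|\det\Theta(\ri\omega_*)|\ge(a_{2i}^2/48)^\ell$. Together with
\eqref{eq:interlace}, this gives
\begin{equation}\label{eq:lambda}
 \sum_{j=1}^m\lambda_j(r)\le\ell\sum_{i=1}^r(2\alpha_i+4),\qquad
 \lambda_j(r)\le\lambda_{j+\ell}(r-1)\quad(j\le m-\ell).
\end{equation}

\emph{Part 3: Summation.} Fix $\rho>\kappa_d$ and $N\ge1$, and put
\[
 A_N:=\sum_{r=1}^N\rho^{-r}\alpha_r,\qquad
 \Lambda_j:=\sum_{r=1}^N\rho^{-r}\lambda_j(r).
\]
The $\Lambda_j$ increase with $j$. Since $\lambda_j(0)=0$, \eqref{eq:lambda}
gives $\Lambda_{j+\ell}\ge\rho\Lambda_j$. Splitting the indices
$4,\dots,3+d\ell$ into $d$ consecutive groups, we find
\[
 \ell\,\frac{\rho^d-1}{\rho-1}\,\Lambda_4\le\sum_{j=1}^m\Lambda_j
 \le\frac{\ell\rho}{\rho-1}\Big(2A_N+\frac4{\rho-1}\Big).
\]
The same holds for the left factors. Multiply \eqref{eq:alpha} by $\rho^{-r}$
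and sum over $r\le N$ to obtain
\[
 \Big(1-\frac1\rho\Big)A_N\le\frac{32\rho}{\rho^d-1}\,A_N+K_1,
\]
where $K_1$ depends only on $\rho,d,\delta$. As $\rho>\kappa_d$, the coefficient
on the left exceeds the one on the right. Hence $A_N$, and with it
$\rho^{-N}\alpha_N$, is bounded independently of $N$. Now (i) follows from
\eqref{eq:err}.
\end{proof}

For large blocks a scalar factor suffices, essentially as in \cite{BWW}. We make
no attempt to optimize the constant.

\begin{theorem}\label{thm:full}
Let $m,p\ge1$. For every method, even one that receives $H(\mu_r)$ and
$H'(\mu_r)$ in full, there is $H\in\cK$ for which both errors are at least
$\exp(-K(2+\sqrt3)^r)$ for all $r\ge1$. Here $K$ depends only on $\delta$.
\end{theorem}
\begin{proof}
Start from any $H_0$ with $\|H_0-H_\star\|_\Omega\le\delta/2$. With a small
absolute constant $c_1$, put $h_0:=1$ and
\[
 h_r:=\frac{c_1\delta}{r^3}\,h_{r-1}\prod_{j=1}^{r-1}\Big(\frac{h_j}{48}\Big)^2,
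 \qquad \pi_r:=\prod_{j=1}^{r-1}\Big(\frac{\zeta-\zeta(\mu_j)}2\Big)^2 .
\]
In iteration $r$, choose $\omega',\sigma'$ within $h_r$ of the peak frequency and
norm of $H_{r-1}$, avoiding $\mu_r$ and the latest estimates by $h_r/2$ as
before. Then $\ri\omega'$ is at distance at least $h_j/4$ from $\mu_j$ for $j<r$.
By \eqref{eq:zeta}, the seminorm at $\omega'$ satisfies
$|1/\pi_r|=O(r/h_{r-1})\prod_{j=1}^{r-1}(48/h_j)^2$.

Let $(\sigma,v,w)$ belong to $H_{r-1}$, so that $|\sigma'-\sigma|=O(h_r)$. Define
$G\equiv(\sigma'-\sigma)wv^*/\pi_r$ by \eqref{eq:lift}. Then
$\|G\|_\Omega\le\delta/(4r^2)$, and $H_r:=H_{r-1}+\pi_rG$ lies in $\cK$ and
satisfies $\sigma(H_r)\equiv\sigma'$. It thus has the chosen peak, and it
reproduces all earlier answers. We answer iteration $r$ with $H_r$.

For $H=\lim H_r$, both errors after iteration $r$ are at least $h_{r+1}/4$.
Finally, $x_r:=-\log h_r$ satisfies $x_{r+1}=4x_r-x_{r-1}+O(1)$, and the larger
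characteristic root is $2+\sqrt3$.
\end{proof}

\begin{remark}\label{rem:finite}
For any given $N$, the bounds of both theorems hold for $r\le N$ on a stable
descriptor system of finite order. It suffices to stop the construction after
iteration $N+1$, which leaves a proper rational function with no pole other than
$-2$.

On such systems the method may also be shown the snapshots \eqref{eq:snap}. We
may assume that the directions used on one side at one node are linearly
independent, since dependent ones give known linear combinations. During the
construction, report $e_1,e_2,\dots$ as the snapshots on each side. Afterwards,
take a realization with no finite eigenvalue other than $-2$. Append
unobservable states with input-to-state map $[(s+2)^{-i}I_m]_{i=1}^N$, and the
dual uncontrollable states. By the Vandermonde determinant, the snapshots on
each side are now independent. A transformation to $(Y^*EX,Y^*AX,Y^*B,CX)$ maps
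them to $X^{-1}x$ and $Y^{-1}y$, so suitable invertible $X,Y$ produce the
reported vectors.
\end{remark}

\section{Attainable Rates of Convergence}\label{sec:upper}
After transposition we may assume $m=q\le p$. Tangential interpolation need not
reproduce the largest singular value. We therefore work with a Rayleigh
quotient, whose value and gradient it does reproduce.

Let $M(\omega)$ and $\widetilde M(\omega)$ be Hermitian $d\times d$ functions,
bounded in $C^3$ on an interval around $\omega_*$, and put
$\Delta:=M-\widetilde M$. We say that $\widetilde M$ \emph{interpolates} $M$ on a
set $Z$ of pairs $(\omega,u)$ if
\begin{equation}\label{eq:herm}
 \Delta(\omega)u=0,\qquad \widetilde u^*\dot\Delta(\omega)u=0
 \qquad\text{whenever }(\omega,u),(\omega,\widetilde u)\in Z .
\end{equation}
If $\widetilde H$ has the same data \eqref{eq:data} as $H$ at nodes $\ri\omega$,
and $\widetilde M$ is formed from $\widetilde H$, then \eqref{eq:herm} holds in
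two cases:
\begin{enumerate}
\item[\bf(A)] $M=\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ and
$u=\left[\begin{smallmatrix}c\\b\end{smallmatrix}\right]$, so $d=m+p$;
\item[\bf(B)] $M=H^*H$ and $u=b$, so $d=q$, provided that the left directions are
$c=H(\ri\omega)b$.
\end{enumerate}
Case (A) is immediate. In case (B), put $D:=H-\widetilde H$. At the node,
$\Delta b=D^*c=0$ and
$\widetilde b^*\dot\Delta b=(\dot D\widetilde b)^*c+\widetilde c^*\dot Db=0$.

Suppose that the largest eigenvalue of $M$ is simple and stationary at
$\omega_*$, with negative second derivative. Fix a unit vector $u_0$ and a
corresponding eigenvector $u_*$ with $u_0^*u_*=1$. For \emph{points}
$z=(\omega,u)$ with $u_0^*u=1$, put $\eps(z):=\|z-z_*\|$, where
$z_*=(\omega_*,u_*)$. Differences of points lie in
$\C\times u_0^\perp\cong\C^d$.

\begin{lemma}\label{lem:secant}
There are a constant $K$ and a neighborhood $U$ of $z_*$ among the points with
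the following property. Let $\widetilde M$ interpolate $M$ on $Z$, let
$z^0\in Z\cap U$, and let $\widehat z\in U$ be stationary for
$u^*\widetilde Mu/u^*u$. Then there is a complex linear map $J$ on $\C^d$ with
$\|J\|\le K$ such that:
\begin{enumerate}
\item[\bf(i)] $\|J(z-z')\|\le K(\eps(z)^2+\eps(z')^2)$ for $z,z'\in Z\cap U$;
\item[\bf(ii)] $\|J(0,b)\|\le K|\omega-\omega_*|$ for $(\omega,b)\in Z$ with
$b\perp u_0$ and $\|b\|=1$;
\item[\bf(iii)] $\eps(\widehat z)\le K\big(\|J(\widehat z-z^0)\|+\eps(z^0)^2\big)$.
\end{enumerate}
The constant $K$ and the radius of $U$ depend only on the interval, the $C^3$
bounds, $\|u_*\|$, and the gap and second derivative of the eigenvalue.
\end{lemma}
\begin{proof}
Put $\Gamma(z,\widetilde z):=u^*\Delta[\omega,\widetilde\omega]\widetilde u$. This
kernel is Hermitian and locally bounded in $C^2$, and it vanishes on $Z\times Z$
by \eqref{eq:herm}. Thus $F(z):=(\Delta(\omega)u,\Gamma(z^0,z))$ vanishes on $Z$,
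and it is complex linear in $u$. Define
$J(t,b):=t\,\partial_\omega F(z_*)+F(\omega_*,b)$. Then (ii) is clear, and (i)
follows from
\[
 F(z)=F(z_*)+J(z-z_*)+O(\eps(z)^2).
\]

The function $f:=u^*Mu/u^*u$ is stationary at $z_*$. Its Hessian in $u$ is
negative definite, and the Schur complement of this block is the second
derivative of the eigenvalue. Hence $\eps(z)=O(\|\nabla f(z)\|)$ near $z_*$. At
$\widehat z=(\widehat\omega,\widehat u)$, the gradient of $f$ equals that of
$u^*\Delta u/u^*u$, so
\[
 \eps(\widehat z)=O\big(\|\Delta(\widehat\omega)\widehat u\|
 +|\Gamma(\widehat z,\widehat z)|\big).
\]
Since $\Gamma(z^0,z^0)=0$, the expression
$\Gamma(\widehat z,\widehat z)-2\Real\Gamma(z^0,\widehat z)$ is a mixed second
difference, and is $O(\|\widehat z-z^0\|^2)$. Using $F(z^0)=0$, we get
\[
 \eps(\widehat z)=O\big(\|J(\widehat z-z^0)\|+\eps(\widehat z)^2+\eps(z^0)^2\big).
\]
For small $U$, the term $\eps(\widehat z)^2$ can be absorbed on the left.
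\end{proof}

\subsection{Results for Arbitrary Block Sizes}

\begin{theorem}\label{thm:attain}
Let $g:=\lceil q/\ell\rceil$ and $1<\rho<\tau_g$. Then some method of block size
$\ell$ has order $\rho$ on $\cK$.
\end{theorem}
\begin{proof}
We use case (B) with $u_0=e_1$. By Lemma~\ref{lem:class}, the constants of
Lemma~\ref{lem:secant} are uniform over $H,\widetilde H\in\cK$. Split the $q$
coordinates $\omega,e_2^Tu,\dots,e_q^Tu$ into $g$ groups of size at most $\ell$.
Select a leader in each group, with $\omega$ among the leaders. Put
$\gamma:=1/(4\sqrt q)$ and $h_k:=\exp(-K_2\rho^k)$. Since $\rho^g(\rho-1)<1$,
the ratios $h_{k+1}/h_k$ for $k\ge0$ and $h_kh_{k-g}/h_{k+1}$ for $k\ge g$ tend
to zero uniformly as $K_2\to\infty$. We take $K_2$ large.

The method first spends a fixed number of iterations evaluating $H$ on a grid
in $\ri\cI$. By the uniform Lipschitz and concavity bounds, a fine enough grid
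ensures the following. For every $\widetilde H\in\cK$ with the same values on the
grid, the point $\widehat z$ formed by its peak frequency and dominant right
singular vector satisfies $\eps(\widehat z)\le\gamma h_g$.

Number the remaining iterations $k=0,1,\dots$. In iteration $k$, select
$\widetilde H\in\cK$ matching all data, by a fixed rule, and let $\widehat z_k$ be
its point. Take the next group in cyclic order, let $\iota_k$ be the unit vector
of its leader, and put
\[
 z_k=(\omega_k,u_k):=\widehat z_k+h_k\iota_k .
\]
Use the node $\ri\omega_k$. The right directions are $u_k$ and the unit vectors of
the other members of the group, and the left directions are as in (B). Return
$\omega_k$ and $\|H(\ri\omega_k)u_k\|/\|u_k\|$.

We claim that $\eps(\widehat z_k)\le\gamma h_k$ for all $k$, so that both errors
are $O(h_k)$. This holds for $k\le g$. Assume it for $k\le r$, where $r\ge g$,
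and apply Lemma~\ref{lem:secant} with $z^0=z_r$ and $\widehat z=\widehat z_{r+1}$.
For $r-g\le k<r$, the vector $(z_k-z_r)/h_k$ is within $2\gamma$ of $\iota_k$.
These iterations cover all groups. By (i) and (ii), every column of $J$ thus has
norm at most $O(h_{r-g})+2\gamma\|J\|$. Hence $\|J\|=O(h_{r-g})$, with a constant
depending only on $q$. Now (iii) gives
$\eps(\widehat z_{r+1})=O(h_rh_{r-g})$, which is at most $\gamma h_{r+1}$ for
large $K_2$.
\end{proof}

\subsection{Results for the One-Vector Variant}
For $\ell=1$, no prescribed displacements are needed. Let $\omega_{r+1}$ maximize
$\sigma(\widetilde H_r(\ri\cdot))$, and let $v_{r+1},w_{r+1}$ be a dominant
singular pair of $\widetilde H_r(\ri\omega_{r+1})$. \emph{Variant A}, the one
proposed in \cite[Section~4.1]{ABMSV}, uses the directions $b=v_{r+1}$ and
$c=w_{r+1}$ at the node $\ri\omega_{r+1}$. \emph{Variant B} uses
$c=H(\ri\omega_{r+1})v_{r+1}$ instead, which requires no further linear solve.
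Let $u_r$ and $d$ be as in cases (A) and (B), and let $u_*$ be formed likewise
from the dominant singular vectors of $H(\ri\omega_*)$.

We only need that $\widetilde H_r$ matches the data \eqref{eq:data} of the first
$r$ iterations. Two-sided projection onto spaces containing the snapshots has
this property whenever the full and reduced middle factors are invertible at the
nodes \cite[Theorem~1]{BG}, \cite[Theorem~2.1]{ABMSV}. In the next result $H$ need
not belong to $\cK$.

\begin{theorem}[Local superlinear convergence]\label{thm:one}
Let $\omega_*$ be a local maximizer of $\sigma(H(\ri\cdot))$ at which this
singular value is positive and simple, with negative second derivative. Suppose
that the $\widetilde H_r$ match the data and are uniformly bounded in $C^3$ on an
interval around $\omega_*$, and that
\[
 \eps_r:=\big(|\omega_r-\omega_*|^2+\tan^2\angle(u_r,u_*)\big)^{1/2}\to0 .
\]
Then either $\eps_r=0$ for all large $r$, or $\eps_{r+1}/\eps_r\to0$. Moreover,
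$\eps_r\le\exp(-\gamma\tau_d^{\,r})$ for some $\gamma>0$ and all large $r$. Here
$d=m+p$ for Variant A and $d=q$ for Variant B.
\end{theorem}
\begin{proof}
Take $u_0=u_*$ of unit length and rescale the $u_r$, so that $z_r=(\omega_r,u_r)$
is a point with $\eps(z_r)=\eps_r$. Discarding finitely many iterations, we may
assume that all $z_r$ lie in $U$. Lemma~\ref{lem:secant} applies to
$\widetilde H_r$ with $\widehat z=z_{r+1}$. We call its linear map $J_r$.

\emph{Part 1: Superlinear convergence.} Let $j(r)\le r$ minimize $\eps_j$, and
take $z^0=z_{j(r)}$. Suppose that $\eps_{r+1}>\theta\eps_{j(r)}$ for some
$\theta>0$ and infinitely many $r$. For large such $r$, the vector
$p_r:=z_{r+1}-z_{j(r)}$ satisfies $\|p_r\|=O(\eps_{r+1})$, and (iii) gives
$\eps_{r+1}=O(\|J_rp_r\|)$. Hence $\|p_r\|$ is comparable to $\eps_{r+1}$, and
$\|J_rn_r\|$ is bounded away from zero for $n_r:=p_r/\|p_r\|$. For two such
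indices $r<r'$, however, (i) gives
\[
 \|J_{r'}n_{r'}\|\le O(\eps_{r+1})+K\|n_{r'}-n_r\| .
\]
This is a contradiction along a convergent subsequence of the $n_r$. As $\theta$
was arbitrary, the first assertion follows.

\emph{Part 2: The order.} We may assume that no $\eps_r$ vanishes. Discard further
iterations and renumber, so that $\eps_{r+1}\le\eps_r/2$ for $r\ge0$ and $\eps_0$
is as small as we wish. The constants below are not affected. Now take $z^0=z_r$,
and let $n_r$ be the unit vector along $z_{r+1}-z_r$. By (i) and (iii),
\[
 \|J_rn_k\|=O(\eps_k)\quad(k<r),\qquad
 \eps_{r+1}/\eps_r=O(\|J_rn_r\|+\eps_r).
\]
For $N>d$, consider $x_k:=(n_k,\eps_ke_{k+1})\in\C^d\times\C^N$, $0\le k<N$. Let
$D_r$ be the distance of $x_r$ from the span of $x_0,\dots,x_{r-1}$. Clearly
$D_r\ge\eps_r$. The linear map
\[
 (x,\xi)\mapsto J_rx-\sum_{k<r}\xi_{k+1}J_rn_k/\eps_k
\]
has norm $O(\sqrt N)$, annihilates that span, and sends $x_r$ to $J_rn_r$. Thus
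$\eps_{r+1}/\eps_r=O(\sqrt ND_r)$.

By the Cauchy--Binet formula, $\prod_rD_r^2$ is the sum of the squared moduli of
the maximal minors of $[x_0,\dots,x_{N-1}]$. There are at most $2^{N+d}$ of them.
Each uses at least $N-d$ of the last $N$ rows, so by Hadamard's inequality its
modulus is at most $N^{d/2}\eps_0\cdots\eps_{N-d-1}$. With
$\alpha_k:=-\log\eps_k$, we conclude that
\[
 \alpha_N\ge\alpha_0+\sum_{k=0}^{N-d-1}\alpha_k-N\log(K_3N)
\]
for a constant $K_3$. We claim that $\alpha_N\ge\tau_d^N+N/2$ for all $N$ if
$\alpha_0$ is large. For $N\le d$ this follows from
$\alpha_N\ge\alpha_0+N\log2$. For $N>d$, induction and
$\sum_{k<N-d}\tau_d^k=\tau_d^N-\tau_d^{\,d}$ give
\[
 \alpha_N\ge\tau_d^N+\Big[\alpha_0-\tau_d^{\,d}+\tfrac14(N-d)(N-d-1)-N\log(K_3N)\Big].
\]
For large $\alpha_0$, the bracket is at least $N/2$ for every $N>d$.
\end{proof}

For $q=1$, Variant B recovers the order $\tau_1=(1+\sqrt5)/2$ of \cite{ABMSV}.
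For large $q$, its guaranteed order per $q$ basis vectors is
$\tau_q^{\,q}\sim q/\log q$.

\subsection{Limitations of the Results}
The lower bounds concern deterministic methods and complex systems. They do not
cover algorithms that use the entries of $E$ and $A$ in other ways, such as
level-set methods. The method of Theorem~\ref{thm:attain} serves to show
sharpness and is not proposed for practical use. Theorem~\ref{thm:one} assumes
convergence and bounded reduced functions, and we do not claim that projections
of our hard functions satisfy these assumptions. Its conclusion is asymptotic,
so it is informative when the run does not terminate, as may happen for an
infinite-dimensional state space. Finally, small blocks save basis vectors but
need more factorizations. We report no numerical experiments.

\section{Concluding Remarks}
For deterministic methods that see only tangential interpolation data, the best
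order on $\cK$ is governed by $\nu=q/\ell$, and its $\nu$th power is determined
up to a factor $32+o(1)$. Hence no choice of nodes and no sharper analysis can
reduce the asymptotic subspace dimension of a full-block method by more than a
constant factor below what the order $(1+\sqrt5)/2$ gives. Single directions save
a factor of order $\log q$, and no method in this model saves more.

It remains open whether $\rho_*^{\,\nu}\log\nu/\nu$ has a limit for $m=p$, and
whether the dimension $m+p$ in the bound for Variant A can be replaced by $q$.

\end{document}
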